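# Rescaled GeoES: Optimal Riemannian Search with Inexact Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometry-aware $(1+1)$-evolution strategy GeoES of Wu, Zhang, and Xu reaches an expected gradient norm $\varepsilon$ on a compact $d$-dimensional manifold with $\mathcal O(dL\Delta/\varepsilon^2)$ exact comparisons. Here $L$ is the pullback smoothness constant and $\Delta$ bounds the initial gap. We determine how this bound changes when an adversary decides every comparison between values that differ by at most $\eta$. Under the same smoothness assumption, for small $\varepsilon$ and $\eta\le c\varepsilon^2/L$, we give a method whose comparison count is

$$\mathcal O\!\left(\frac{dL\Delta}{\varepsilon^2}\right)\cdot\exp\!\left(\mathcal O\!\left(\frac{dL^2\eta^2}{\varepsilon^4}\right)\right).$$

We prove a lower bound of the same form for all randomized algorithms on high-dimensional spheres. The two bounds agree up to universal constants in the prefactor and in the exponent. The complexity of exact search is therefore preserved if and only if $\eta=\mathcal O(\varepsilon^2/(L\sqrt d))$. At this tolerance, any elitist $(1+1)$ method, including GeoES, can need $\exp(\Omega(\sqrt d))$ trials to leave its initial point.

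## 1 Introduction

Comparison-based search needs only the order of objective values. GeoES [Wu et al., 2026] draws a Gaussian tangent step, retracts it to the manifold, and compares the trial with its parent. Its main theorem bounds a weighted average of expected gradient norms and gives an $\mathcal O(dL\Delta/\varepsilon^2)$ evaluation bound. The theorem assumes exact comparisons, and its authors leave noisy comparisons open.

This assumption matters in high dimension. At gradient norm $\varepsilon$, a successful trial typically improves the objective by about $\varepsilon^2/(Ld)$. A solver with finite accuracy, or a judge with limited resolution, may not detect so small a change. If the error is systematic, repeating the comparison does not help. We ask how many comparisons are needed when all differences of size at most $\eta$ are unreliable.

We introduce **Rescaled GeoES**, which compares opposite trials far from the current point and converts the answers into one step. Both trials may be much worse than the current point. The even part of the objective cancels in their difference, and the remaining nonlinear part concentrates. The cost is governed by the normalized tolerance $\nu=\sqrt d\,L\eta/\varepsilon^2$.

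Our contributions are the following.

- We extend the general step-size bound of Wu et al. to adversarially inexact comparisons, with no further assumption on the objective. The complexity is $\mathcal O(dL\Delta/\varepsilon^2)\,e^{\mathcal O(\nu^2)}$, which recovers their bound at $\eta=0$.
- We prove the lower bound $\Omega(dL\Delta/\varepsilon^2)\,e^{\Omega(\nu^2)}$. The costs of dimension, accuracy, and tolerance thus multiply. For $\nu\ge1$, the bound also holds for algorithms that see function values with error $\eta$.
- We show that the selection rule of GeoES has to change. With polynomially many trials, elitist $(1+1)$ methods cannot tolerate more than $\widetilde{\mathcal O}(\varepsilon^2/(Ld))$.

## 2 Related Work

**Search with exact comparisons.** The stochastic three points method has complexity $\mathcal O(d\varepsilon^{-2})$ in Euclidean space [Bergou et al., 2020]. He [2026] obtains this order for the $(1+1)$-ES with the one-fifth success rule. Ren et al. [2026] and Wu et al. [2026] treat manifolds, and Wang et al. [2026] exploit higher-order smoothness. Estimating a direction from comparisons of opposite trials is standard in dueling optimization [Saha et al., 2021].

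**Noisy comparisons.** El Bakkali et al. [2026], Chayti et al. [2026], and Chen et al. [2026] study random answers whose bias carries information about the objective difference. In our model, answers within the tolerance need carry no information. Ajtai et al. [2016] use this model for sorting.

**Adversarial errors in function values.** Admissible error levels have been studied extensively for convex problems [Singer and Vondrák, 2015, Risteski and Li, 2016, Pasechnyuk-Vilensky et al., 2023]. Loginov et al. [2026] consider highly smooth functions, and Jin et al. [2018] consider second-order stationarity. The scale $\varepsilon^2/(L\sqrt d)$ already arises from the usual bias estimate for Gaussian smoothing when values are available, and hiding a random direction below the error level is a standard lower bound argument. To our knowledge, the upper bound beyond this scale and the matching product lower bound are new, for values as well as comparisons.

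**Techniques.** Using a large trial to choose a small update is the idea of rescaled mutations [Beyer, 1998]. Our averaging rule is the linear estimator of one-bit compressed sensing [Plan and Vershynin, 2013]. Concentration of symmetric differences appears in Shamir [2017]. The budget $d\,e^{\Theta(\nu^2)}$ for one direction parallels volume estimates for intersections of slabs [Gluskin, 1989]. Our lower bound uses the hidden orthonormal directions of Carmon et al. [2020] and adds a separate key that must be learned before each direction is exposed. Peng et al. [2026] give lower bounds for smooth non-convex optimization with exact values.

## 3 Preliminaries

Let $\mathcal M$ be a compact smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge1$. Let $\mathrm{Retr}$ be a smooth retraction defined on all tangent vectors of length at most $R$. Thus $\mathrm{Retr}_x(0)=x$ and $\mathrm D\,\mathrm{Retr}_x(0)=\mathrm{id}$. We identify each tangent space with $\mathbb R^d$ through an orthonormal basis. The letters $c$ and $C$, with or without subscripts, denote positive universal constants.

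We use the assumption of Wu et al. [2026].

**Assumption 1** (Pullback smoothness). *The function $f:\mathcal M\to\mathbb R$ is $\mathcal C^1$, and there is $L>0$ such that*

$$|f(\mathrm{Retr}_x(\xi))-f(x)-\langle\operatorname{grad}f(x),\xi\rangle|\le\tfrac L2\|\xi\|^2\qquad(x\in\mathcal M,\ \|\xi\|\le R).$$

**Definition 1** (Inexact comparison). *An $\eta$-oracle answers a query $(y,y')$ with $b\in\{-1,1\}$. It must return $\operatorname{sign}(f(y)-f(y'))$ when $|f(y)-f(y')|>\eta$. Otherwise its answer is arbitrary and may depend on $f$ and on everything the algorithm has drawn or queried so far.*

Function values with error at most $\eta/2$ provide such an oracle. For an initial point $x_0$, a bound $\Delta\ge f(x_0)-\min f$, and a target $\varepsilon>0$, write

$$\Lambda=\frac{L\Delta}{\varepsilon^2},\qquad \nu=\frac{\sqrt d\,L\eta}{\varepsilon^2}.$$

Appendix A.1 defines a radius $\delta_0\in(0,R/2]$ that depends only on $\mathcal M$, the retraction, and $R$. On the unit sphere with $\mathrm{Retr}_x(\xi)=(x+\xi)/\|x+\xi\|$ and $R=1$, it is a universal constant.

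## 4 Rescaled GeoES

The method has a trial radius $\delta\in(0,\delta_0]$ and a margin $s\in\{1/16\}\cup[1,\sqrt d]$. They determine the trial scale and the batch size:

$$\sigma=\frac{\delta}{9\sqrt d},\qquad B=\big\lceil400\,d\,e^{14s^2}\big\rceil.$$

Given tangent samples $u_i$ and answers $b_i$, one of two rules produces a direction $w$.

**Averaging rule ($s=1/16$).** Set $z=B^{-1}\sum_i b_iu_i$ and $w=z/\|z\|$, with $w=0$ if $z=0$.

**Margin rule ($s\ge1$).** Fix a $1/32$-net $\mathcal W$ of the unit sphere in $\mathbb R^d$ with $|\mathcal W|\le65^d$. Choose $w\in\mathcal W$ to minimize

$$V(w)=\#\{i:\ b_i\langle w,u_i\rangle<-s\}.$$

The second rule is designed for tolerances at which the adversary controls almost every answer. It penalizes a candidate only when an answer contradicts one of its most confident predictions.

**Algorithm 1** Rescaled GeoES

> **Input:** $x_0$, $\delta$, $s$, and step sizes $\alpha_0,\dots,\alpha_{K-1}\in(0,R]$.
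>
> For $k=0,\dots,K-1$:
> 1. Draw independent standard Gaussians $u_1,\dots,u_B\in T_{x_k}\mathcal M$.
> 2. If $\sigma\|u_i\|>\delta$, set $b_i=0$. Otherwise let $b_i$ be the answer to $(\mathrm{Retr}_{x_k}(\sigma u_i),\mathrm{Retr}_{x_k}(-\sigma u_i))$.
> 3. Compute $w_k$ by the rule for $s$.
> 4. Set $x_{k+1}=\mathrm{Retr}_{x_k}(-\alpha_kw_k)$.
>
> **Output:** $x_I$, where $I$ is drawn independently with $\mathbb P(I=k)\propto\alpha_k$.

## 5 Theoretical Analysis

Write $g_k=\operatorname{grad}f(x_k)$, and let $\mathbb E_k$ denote expectation given the history before batch $k$. The comparisons are informative whenever the gradient norm is at least

$$\gamma=\max\left\{320L\delta,\ \frac{9\sqrt d\,\eta}{s\delta}\right\}.\tag{1}$$

The first term controls nonlinearity, and the second controls the tolerance.

### 5.1 Expected progress from one batch

**Lemma 1** (Expected descent). *Under Assumption 1, for every $\eta$-oracle,*

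$$\mathbb E_k[f(x_{k+1})-f(x_k)]\le-\frac{\alpha_k}{4}\big(\|g_k\|-5\gamma\big)+\frac L2\alpha_k^2.\tag{2}$$

*Proof idea.* The nonlinear part of the trial difference can be as large as $L\delta^2$. It is odd and Lipschitz, so its typical size is smaller by a factor $\sqrt d$, just as for the linear part. When $\|g_k\|\ge\gamma$, almost all samples whose projection on the gradient direction exceeds $s$ receive correct answers. The batch contains enough of them to rule out every poorly aligned direction. Appendix B.1 gives the proof. □

### 5.2 Step-size schedules and convergence

**Theorem 1** (General step-size bound with inexact comparisons). *Suppose Assumption 1 holds. For every $\eta$-oracle and every deterministic schedule in $(0,R]$, Algorithm 1 makes at most $KB$ comparisons and satisfies*

$$\mathbb E\|\operatorname{grad}f(x_I)\|=\frac{\sum_{k<K}\alpha_k\mathbb E\|g_k\|}{\sum_{k<K}\alpha_k}\le\frac{4\Delta+2L\sum_{k<K}\alpha_k^2}{\sum_{k<K}\alpha_k}+5\gamma.\tag{3}$$

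For $\eta=0$, take $s=1/16$ and $\delta$ arbitrarily small. One batch then corresponds to $d$ GeoES iterations with step size $\alpha_k/d$, and Eq. (3) gives the bound in Theorem 1 of Wu et al. [2026] up to universal constants.

**Corollary 1** (Comparison complexity). *Suppose also that $\varepsilon\le L\delta_0$ and $\eta\le c\varepsilon^2/L$. With the parameters in Appendix B.2, Algorithm 1 achieves $\mathbb E\|\operatorname{grad}f(x_I)\|\le\varepsilon$ using at most*

$$C\,d\,(1+\Lambda)\,e^{C\nu^2}$$

*comparisons. If $\nu\le c$, it uses only the averaging rule.*

### 5.3 Tolerance, dimension, and optimality

Every factor in Corollary 1 is necessary.

**Theorem 2** (Matching lower bound). *Let $\mathcal M=\mathbb S^d$, $d\ge2$, with the normalization retraction and $R=1$. Suppose*

$$\Delta\le L,\qquad\Lambda\ge C,\qquad d\ge C\Lambda\log d,\qquad0\le\eta\le\varepsilon^2/L.$$

*Consider a randomized algorithm that makes at most $N$ queries at arbitrary points and outputs $\hat x$. Suppose $\mathbb E\|\operatorname{grad}f(\hat x)\|\le\varepsilon$ for every $\eta$-oracle and every $f$ satisfying Assumption 1 with $f(x_0)-\min f\le\Delta$. Then*

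$$N\ge c\,d\,\Lambda\,e^{c\nu^2}.$$

*If $\nu\ge1$, the same bound holds when queries return function values with adversarial error at most $\eta$.*

*Proof idea.* Reaching a stationary point requires passing through $\Theta(\Lambda)$ hidden directions. In a standard chain, a long query amplifies partial knowledge of the next direction and defeats the tolerance. We prevent this by protecting each direction with an independent key, which enters the objective only through a bounded map. Each key costs $d\,e^{\Omega(\nu^2)}$ queries to learn. Appendix C gives the proof. □

For large $C$, these hypotheses imply $\varepsilon\le L\delta_0$. Hence Corollary 1 and Theorem 2 apply together whenever $\eta\le c\varepsilon^2/L$. In this regime, the cost is $\mathcal O(d\Lambda)$ exactly when $\nu=\mathcal O(1)$. It is polynomial in $d$ exactly when $\nu=\mathcal O(\sqrt{\log d})$.

Call a method *elitist $(1+1)$* if it compares each trial only with its parent and moves only when the trial wins. Its proposals may depend arbitrarily on earlier answers. This covers GeoES with any comparison-based step-size or covariance adaptation.

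**Proposition 1** (Limit of parent selection). *Fix an elitist $(1+1)$ method on $\mathbb S^d$, a budget $N$, and $0<\varepsilon\le1/2$. There are an $\eta$-oracle and a linear objective, with $L=\mathcal O(1)$, initial gap at most $2\varepsilon^2$, and $\|\operatorname{grad}f(x_0)\|=2\varepsilon$, such that*

$$\mathbb P(x_0=x_1=\dots=x_N)\ge1-N\exp\big(-d\eta/(4\varepsilon^2)\big).$$

For small $\varepsilon$ and $\eta=c\varepsilon^2/\sqrt d$, such a method needs $\exp(\Omega(\sqrt d))$ trials to move. Algorithm 1 solves the same instances with $\mathcal O(d)$ comparisons.

## 6 Conclusion and Limitations

We determined the cost of adversarial comparison errors in smooth Riemannian search. The bound of Wu et al. survives up to a tolerance of order $\varepsilon^2/(L\sqrt d)$, provided that parent selection is replaced. Beyond that scale, the optimal cost grows by the factor $e^{\Theta(\nu^2)}$.

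**Limitations.** Our results count queries. The averaging rule is cheap to compute, but the margin rule searches an exponentially large net. The parameters depend on $L$, $\Delta$, and $\eta$, and the constants are not optimized. The lower bound assumes high dimension and uses an oracle that depends on earlier queries. We report no experiments.

## A Geometric and Gaussian Facts

### A.1 Variation of the pullback gradient

**Lemma 2.** *There is $\delta_0\in(0,R/2]$, independent of $f$, with the following property. Under Assumption 1, let $F=f\circ\mathrm{Retr}_x$ and $g=\operatorname{grad}f(x)$. Then*

$$\|\nabla F(\xi)-g\|\le5L\delta+\|g\|/64\qquad(\|\xi\|\le\delta\le\delta_0).$$

*Proof.* The map $(y,\zeta)\mapsto(y,\mathrm{Retr}_y(\zeta))$ is a diffeomorphism from a neighborhood of the zero section onto a neighborhood of the diagonal. Put $y=\mathrm{Retr}_x(\xi)$. For small $\xi$ and $h$, the equation $\mathrm{Retr}_y(\zeta)=\mathrm{Retr}_x(\xi+h)$ therefore defines a smooth function $\zeta(x,\xi,h)$. At $h=0$, it vanishes and has $h$-derivative $A=\mathrm D\,\mathrm{Retr}_x(\xi)$. Also, $A=\mathrm{id}$ at $\xi=0$. Compactness gives $\delta_0\le R/2$ such that, for all $x$ and all $\|\xi\|,\|h\|\le\delta_0$,

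$$\|A^{-1}\|\le2,\qquad\|\zeta\|\le2\|h\|,\qquad\|\zeta-Ah\|\le\|h\|/130.$$

On the sphere, $\mathrm{Retr}_y^{-1}(p)=p/\langle p,y\rangle-y$. The derivatives involved then have dimension-free bounds, so $\delta_0$ is universal.

Since $\nabla F(\xi)=A^*\operatorname{grad}f(y)$, we have $\|\operatorname{grad}f(y)\|\le2\|\nabla F(\xi)\|$. For $\|h\|=\delta$, Assumption 1 at $y$ and at $x$ gives, respectively,

$$|F(\xi+h)-F(\xi)-\langle\nabla F(\xi),h\rangle|\le2L\delta^2+\tfrac{\delta}{65}\|\nabla F(\xi)\|,$$

$$|F(\xi+h)-F(\xi)-\langle g,h\rangle|\le\tfrac52L\delta^2.$$

Subtract and maximize over $h$. The quantity $E=\|\nabla F(\xi)-g\|$ satisfies $E\le\frac92L\delta+(\|g\|+E)/65$, which proves the claim. □

### A.2 Concentration

We use four standard facts.

**(F1)** If $u$ is a standard Gaussian vector and $r$ is $\ell$-Lipschitz, then $\operatorname{Var}r(u)\le\ell^2$ and $\mathbb P(r(u)-\mathbb Er(u)>t)\le e^{-t^2/(2\ell^2)}$ [Boucheron et al., 2013]. In particular, $\mathbb P(\|u\|>9\sqrt d)\le e^{-32d}$ in $\mathbb R^d$.

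**(F2)** A $d\times B$ standard Gaussian matrix has operator norm at most $\sqrt B+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ [Davidson and Szarek, 2001].

**(F3)** If $e$ is uniform on the unit sphere of $\mathbb R^k$ and $\|q\|\le1$, then $\mathbb P(\langle e,q\rangle>t)\le e^{-kt^2/2}$ [Ball, 1997].

**(F4)** Let $v$ have law $\mathcal N(0,\mathrm I_m/m)$ conditioned on a convex set of positive measure. For $q\ne0$,

$$\mathbb P(\langle v-\mathbb Ev,q\rangle\ge t)\le e^{-mt^2/(2\|q\|^2)}.$$

To see (F4), note that every exponential tilt of this law is $m$-strongly log-concave and so has covariance at most $\mathrm I_m/m$ [Brascamp and Lieb, 1976]. The log moment generating function of $\langle v,q\rangle$ thus has second derivative at most $\|q\|^2/m$, and Chernoff's bound applies.

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Condition on the history and drop the index $k$. Suppose first that $\|g\|\ge\gamma$, and put $\theta=g/\|g\|$. We show that

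$$\mathbb P\big(\langle w,\theta\rangle\ge2/5\big)\ge9/10.\tag{4}$$

For $\|u\|\le9\sqrt d$, define $\Phi$ and $r$ by

$$\Phi(u)=\frac{F(\sigma u)-F(-\sigma u)}{2\sigma\|g\|}=\langle\theta,u\rangle+r(u).$$

The function $r$ is odd. Lemma 2 and $\|g\|\ge320L\delta$ show that it is $1/32$-Lipschitz. Extend it to $\mathbb R^d$ with the same Lipschitz constant and take the odd part of the extension. The result agrees with $r$ on the ball and has Gaussian mean zero.

By Eq. (1), $\eta/(2\sigma\|g\|)\le s/2$. Every queried sample therefore satisfies

$$b_i=\operatorname{sign}\Phi(u_i)\quad\text{whenever }|\Phi(u_i)|>s/2.\tag{5}$$

All events estimated below depend only on the samples, so they cover every permitted choice of answers.

**Averaging rule.** Here $s=1/16$. Equation (5) gives $b_i\Phi(u_i)\ge|\Phi(u_i)|-1/16$ for queried samples. Hence, for all samples,

$$b_i\langle\theta,u_i\rangle\ge X_i-\tfrac1{16},\qquad X_i=|\langle\theta,u_i\rangle|\,\mathbf 1\{\|u_i\|\le9\sqrt d\}-2|r(u_i)|.$$

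By (F1) and Cauchy–Schwarz,

$$\mathbb EX_i\ge\sqrt{2/\pi}-e^{-16}-\tfrac1{16}\ge0.73,\qquad\mathbb EX_i^2\le1+\tfrac1{256}.$$

Thus $\operatorname{Var}X_i\le0.48$. Since $B\ge400$, Chebyshev's inequality shows that the average of the $X_i$ is at least $0.58$, except with probability $0.06$. On this event, $\langle z,\theta\rangle\ge1/2$.

Let $U$ be the matrix with columns $u_i$. Fact (F2) with $t=\sqrt B/5$ gives $\|z\|\le\|U\|/\sqrt B\le5/4$, except with probability $e^{-8}$. The two estimates prove Eq. (4).

**Margin rule.** Choose $w^\star\in\mathcal W$ within $1/32$ of $\theta$. Then $\Phi(u)=\langle w^\star,u\rangle+r^\star(u)$, where $r^\star$ is odd and $1/16$-Lipschitz. Call $u$ *exceptional* if $\|u\|>9\sqrt d$ or $|r^\star(u)|>s/2$. Put $p=e^{-14s^2}$. By (F1) and $1\le s\le\sqrt d$, a sample is exceptional with probability at most $3e^{-32s^2}\le p/100$.

If $u_i$ is not exceptional and $|\langle w^\star,u_i\rangle|>s$, Eq. (5) forces $b_i=\operatorname{sign}\langle w^\star,u_i\rangle$. Only exceptional samples can therefore contribute to $V(w^\star)$. By Markov's inequality, $V(w^\star)<Bp/4$ with probability at least $0.96$.

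Now fix $w'\in\mathcal W$ with $\langle w',w^\star\rangle\le1/2$. The Gaussians $Z_\pm=\langle w^\star\pm w',u\rangle/2$ are independent, with $\operatorname{Var}Z_-\ge1/4$ and $\operatorname{Var}Z_+\le1$. Integrating the standard normal density over $[4s,4s+1]$ gives

$$\mathbb P(Z_->2s,\ |Z_+|\le1)\ge\frac{0.68}{\sqrt{2\pi}}\,e^{-25s^2/2}\ge p.$$

On this event, $\langle w^\star,u\rangle>s$ and $\langle w',u\rangle<-s$. If $u$ is also not exceptional, its answer is $+1$ and it contributes to $V(w')$. These conditions hold together with probability at least $p/2$, independently across samples.

By Chernoff's bound, more than $Bp/4$ samples satisfy them, except with probability $e^{-Bp/16}\le e^{-25d}$. Take a union bound over at most $65^d$ candidates. With probability at least $0.9$, the minimizer satisfies $\langle w,w^\star\rangle>1/2$, and hence $\langle w,\theta\rangle\ge15/32$. This proves Eq. (4).

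**Descent.** Since $\|w\|\le1$, Eq. (4) gives $\mathbb E\langle w,g\rangle\ge(0.36-0.1)\|g\|\ge\|g\|/4$. If instead $\|g\|<\gamma$, then $\langle w,g\rangle\ge-\|g\|\ge(\|g\|-5\gamma)/4$. In both cases, Assumption 1 with $\xi=-\alpha w$ gives Eq. (2). □

### B.2 General step sizes and complexity

*Proof of Theorem 1.* Take expectations in Eq. (2), sum over $k<K$, and use $f(x_K)\ge\min f$. This gives

$$\frac14\sum_{k<K}\alpha_k\big(\mathbb E\|g_k\|-5\gamma\big)\le\Delta+\frac L2\sum_{k<K}\alpha_k^2.$$

Dividing by $\sum_k\alpha_k/4$ proves Eq. (3). □

*Proof of Corollary 1.* Choose

$$\alpha_k=\frac{\varepsilon}{8L},\qquad K=1+\lfloor128\Lambda\rfloor,\qquad\delta=\frac{\varepsilon}{3200L},\qquad s_0=288000\,\nu.$$

Set $s=1/16$ if $s_0\le1/16$, and $s=\max\{1,s_0\}$ otherwise. The hypotheses ensure $\alpha_k\le R$, $\delta\le\delta_0$, and $s\le\sqrt d$. Both terms in Eq. (1) are at most $\varepsilon/10$, so the right side of Eq. (3) is at most $\varepsilon/4+\varepsilon/4+\varepsilon/2$. The bound on $KB$ follows from $s^2\le1+s_0^2$. □

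## C Proofs of the Lower Bounds

### C.1 A chain protected by keys

Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\beta'\le2$. Define

$$\psi(t)=\int_{-\infty}^t\beta(\tau-1)\beta(7-\tau)\,d\tau.$$

Then $\psi$ is nondecreasing, $0\le\psi\le6$, $\psi=0$ on $(-\infty,1]$, and $\psi'=1$ on $[2,6]$.

Let $m=\lfloor d/2\rfloor$ and $1\le T\le d/4$. Write $p=(\xi,z)\in\mathbb R^{d-m}\times\mathbb R^m$. An instance consists of orthonormal *directions* $e_1,\dots,e_T\in\mathbb R^{d-m}$ and *keys* $v_1,\dots,v_T\in\mathbb R^m$ of norm at most $2$. Put $a_0=2^{-12}$ and, for $1\le j\le T$,

$$t_j=\langle e_j,\xi\rangle,\qquad a_j=\frac{\langle v_j,z\rangle}{\sqrt{1+\|z\|^2}},\qquad\ell_j=\beta(3-t_j),\qquad S_j=\sum_{i<j}\ell_i.$$

The gate $\Gamma_j=\beta(2\ell_j-1)\,\beta(1-2S_j)$ selects the first unfinished direction. Define

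$$Q=\sum_{j=1}^T\Gamma_j\Big[a_j+3\beta(a_j/a_0-1)\,\psi(t_j+3)\Big].$$

The first term in the bracket attracts $z$ toward the key. The second acts on $t_j$ only after $z$ has become correlated with that key.

We first bound the derivatives of $Q$. The sets $\{\ell_j>1/2,\ S_j<1/2\}$ are disjoint, and $\Gamma_j$ vanishes with all its derivatives outside the $j$th set. At most one summand therefore contributes at any point.

Since $\beta\ge0$, we have $(\beta')^2\le2\|\beta''\|_\infty\beta$. Orthonormality then gives $\|\nabla S_j\|^2\le CS_j$ and $\|\nabla^2S_j\|\le C$. The functions $a_j$ and their first two derivatives are also universally bounded. Hence $|Q|$, $\|\nabla Q\|$, and $\|\nabla^2Q\|$ are at most a universal constant $C_1$.

Set

$$h=-(C_1+4)\sum_{j=1}^T\psi(t_j)-Q.$$

For some $C_2\ge1$, we have $|h|\le C_2T$, $\|\nabla h\|\le C_2\sqrt T$, and $\|\nabla^2h\|\le C_2$. Finally, let

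$$r_T=4C_2\sqrt T,\qquad\chi(p)=\beta(2-\|p\|/r_T),\qquad H(p)=\tfrac12\|p\|^2+\chi(p)h(p).$$

The product $\chi h$ vanishes for $\|p\|\ge2r_T$. The product rule gives $\|\nabla(\chi h)\|\le r_T/2$ and $\|\nabla^2(\chi h)\|\le C$.

**Lemma 3** (No early stationary point). *Suppose every key has norm at least $1/2$. If $\|p\|\ge r_T$ or $t_T\le1$, then $\|\nabla H(p)\|\ge2^{-10}$.*

*Proof.* If $\|p\|\ge r_T$, then $\|\nabla H\|\ge r_T/2\ge1$. Assume now that $\|p\|<r_T$, so $\chi=1$ near $p$. If some $t_i\in[2,3]$, then $\partial_{e_i}H\le3-(C_1+4)+C_1=-1$.

Otherwise, let $j$ be the first index with $t_j<2$. It exists because $t_T\le1$. Near $p$, we have $\Gamma_j=1$ and all other gates vanish. If $a_j\ge2a_0$, then

$$\partial_{e_j}H\le t_j-3\psi'(t_j+3)\le-1,$$

as one checks separately for $t_j\le-1$ and $-1<t_j<2$.

It remains to treat $a_j<2a_0$. Here $\nabla_zH=z-\kappa\nabla a_j$ with $1\le\kappa\le1+36/a_0$, so $\kappa a_j\le73$. With $\rho=\sqrt{1+\|z\|^2}$, differentiation gives

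$$\langle\nabla a_j,z\rangle=a_j/\rho^2,\qquad\langle\nabla a_j,v_j\rangle\ge\|v_j\|^2/\rho^3.$$

If $\rho\ge4$, then $\langle\nabla_zH,z\rangle\ge\|z\|^2-73/16\ge\|z\|$, so $\|\nabla_zH\|\ge1$. If $\rho<4$, then

$$\langle\nabla_zH,v_j\rangle\le\rho a_j-2^{-8}\le8a_0-2^{-8}=-2^{-9}.$$

Since $\|v_j\|\le2$, the claim follows. □

### C.2 Transfer to the sphere

A function on the sphere also has a maximum, which must be hidden as well. We therefore place opposite copies of the construction at the two poles.

Write $y=(\bar y,y_{d+1})\in\mathbb S^d$, with coordinates chosen so that $x_0=(0,-1)$. On the lower hemisphere, use the chart

$$\phi(y)=\sqrt{2/(1-y_{d+1})}\;\bar y,\qquad\text{for which}\quad y_{d+1}=-1+\tfrac12\|\phi(y)\|^2.$$

At angle $\vartheta\le\pi/2$ from $x_0$, the inverse chart scales radial vectors by $1/\cos(\vartheta/2)$ and orthogonal vectors by $\cos(\vartheta/2)$. Its differential thus has norm at most $\sqrt2$.

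Let $L_0,\lambda>0$ with $2r_T\lambda\le1$. Put $p(y)=\phi(y)/\lambda$ on the lower hemisphere and $p(y)=\phi(-y)/\lambda$ on the upper one. Define

$$f(y)=L_0y_{d+1}\pm L_0\lambda^2(\chi h)(p(y)),\tag{6}$$

with the plus sign on the lower hemisphere. The perturbation vanishes for $|y_{d+1}|\le1/2$, so $f$ is smooth and odd. On the lower hemisphere, $f=L_0(-1+\lambda^2H(p))$.

The map $q\mapsto\lambda^2(\chi h)(q/\lambda)$ has universally bounded first and second derivatives. The same holds for $\phi$ and for the normalization retraction. By the chain rule and Taylor's formula, Assumption 1 holds with constant $C_3L_0$. Choose

$$L_0=L/C_3,\qquad\lambda=2^{13}\varepsilon/L_0.$$

Then $L_0\lambda^2$ is a universal multiple of $\varepsilon^2/L$, and the initial gap is at most $2C_2TL_0\lambda^2$. Since $\Delta\le L$, there is $c_1\le1$ such that $T\le c_1\Lambda$ ensures both $2r_T\lambda\le1$ and an initial gap at most $\Delta$.

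If all keys have norm at least $1/2$, Lemma 3 now gives

$$\|\operatorname{grad}f(y)\|\ge4\varepsilon\quad\text{whenever }\|p(y)\|\ge r_T\text{ or }t_T(p(y))\le1.\tag{7}$$

### C.3 Proof of Theorem 2

Take $T=\lfloor c_1\Lambda\rfloor$ if $\nu^2\le d/\Lambda$, and $T=1$ otherwise. Since $\nu^2\le d$, both cases give $\nu^2\le d/T$.

Draw the directions as a uniformly random orthonormal family. Independently, draw each key from $\mu$, the law $\mathcal N(0,\mathrm I_m/m)$ conditioned on the ball of radius $2$. Fix the random seed of the algorithm, and treat its output as one additional query.

**A game in stages.** Let $h_j$ be obtained from $h$ by setting $t_i=0$ for $i\ge j$ and deleting the second term in the $j$th bracket of $Q$. Define $f_j$ from $h_j$ by Eq. (6). It depends only on $(e_i,v_i)_{i<j}$ and $v_j$, and it is affine in $v_j$. Moreover,

$$f(y)=f_j(y)\quad\text{if }\|p(y)\|\ge2r_T,\ \text{ or if }a_j\le a_0\text{ and }t_i\le1\text{ for all }i\ge j.\tag{8}$$

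Indeed, in the latter case $\psi(t_i)=0$ for $i\ge j$, $\ell_j=1$, and $\Gamma_i=0$ for $i>j$.

The game starts in stage $1$. In stage $j$, it maintains the convex set $\mathcal K$ of values of $v_j$ consistent with that stage so far. Initially, $\mathcal K$ is the ball of radius $2$. A query $(y,y')$ is processed as follows.

1. If $a_j>a_0$ at either point, the stage ends and the query passes to stage $j+1$. If $j=T$, the game stops instead.
2. Otherwise, intersect $\mathcal K$ with the two halfspaces expressing $a_j\le a_0$. Let $\bar v$ be the mean of $\mu$ conditioned on $\mathcal K$.
3. Write $f_j(y)-f_j(y')=A+\langle v_j,q\rangle$, where $A$ and $q$ do not depend on $v_j$ and $\|q\|\le2L_0\lambda^2$. Let $b=\operatorname{sign}(A+\langle\bar v,q\rangle)$, with $\operatorname{sign}0=1$.
4. Answer $-b$ if $b(A+\langle v_j,q\rangle)<-\eta$, and answer $b$ otherwise. Intersect $\mathcal K$ with the corresponding halfspace.

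Almost surely, each set reached has positive measure. Every answer is permitted for $f_j$. The actual oracle follows the game as long as the game continues and its answers are permitted for $f$. After that, it answers exactly. It is therefore an $\eta$-oracle, and its definition does not use the seed.

**Each stage is long.** The answer $-b$ requires $-b\langle v_j-\bar v,q\rangle>\eta$. By (F4), its conditional probability is at most

$$\exp\!\left(-\frac{m\eta^2}{8L_0^2\lambda^4}\right)\le e^{-2c_2\nu^2},$$

for every sufficiently small $c_2$. We fix $c_2$ below.

Condition on $(e_i,v_i)_{i<j}$. This fixes the game up to the start of stage $j$ and leaves $v_j$ with law $\mu$. Each string of $t$ answers in this stage determines a set $\mathcal K$ and the next query. The set has at most two successors, of measures at most $\mu(\mathcal K)$ and $e^{-2c_2\nu^2}\mu(\mathcal K)$. By induction, summing over strings of length $t$ gives

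$$\sum_{\mathcal K}\sqrt{\mu(\mathcal K)}\le\big(1+e^{-c_2\nu^2}\big)^t.\tag{9}$$

Let $E_{\mathcal K}$ be the set of keys for which the next query would end the stage. Since $\mu$ is centered, (F4) gives $\mu(E_{\mathcal K})\le2e^{-ma_0^2/2}$. Also,

$$\mu(\mathcal K\cap E_{\mathcal K})\le\sqrt{\mu(\mathcal K)\,\mu(E_{\mathcal K})}.$$

Put $n=\lfloor ma_0^2e^{c_2\nu^2}/8\rfloor$. Summing over strings and over $t<n$, the probability that stage $j$ ends before giving $n$ answers is at most

$$2n\exp\big(ne^{-c_2\nu^2}-ma_0^2/4\big)\le2n\,e^{-ma_0^2/8}.\tag{10}$$

**Future directions stay hidden.** Suppose $N+1\le nT$. For fixed $j$ and $t$, the $t$th query submitted to stage $j$, if it exists, is a function of the keys and $e_1,\dots,e_{j-1}$. Given these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d/4$.

By (F3), a queried point with $\|p\|<2r_T$ has $t_i>1$ with probability at most $e^{-d/(32r_T^2)}$. There are at most $2nT^3$ choices of stage, query, point, and index $i$.

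**Conclusion.** A chi-square tail bound gives $\mu(\|v\|<1/2)\le2e^{-m/4}$. The probability of a short key, a short stage, or an exposed future direction is therefore at most

$$2Te^{-m/4}+2nTe^{-ma_0^2/8}+2nT^3e^{-d/(32r_T^2)}\le6nT^3e^{-c_3d/T},$$

where $c_3$ does not depend on $c_2$. Choose $c_2\le c_3/2$. Since $n\le d\,e^{c_2d/T}$ and $d/T\ge C\log d$, this probability is at most $6d^4e^{-c_3d/(2T)}\le1/2$ for large $C$.

Outside these events, the game answers all $N+1$ queries by stage $T$. Equation (8) shows that it agrees with the actual oracle. The output satisfies $\|p\|\ge2r_T$ or $t_T\le1$, so Eq. (7) gives $\|\operatorname{grad}f(\hat x)\|\ge4\varepsilon$.

Averaging over the seed, some fixed instance has $\mathbb E\|\operatorname{grad}f(\hat x)\|\ge2\varepsilon$. This contradicts the guarantee. Hence

$$N\ge nT\ge c\,d\,T\,e^{c_2\nu^2}.$$

If $\nu^2\le d/\Lambda$, this is the claim. Otherwise $\nu^2>d/\Lambda\ge C\log\Lambda$, so $e^{c_2\nu^2/2}\ge\Lambda$, and the claim follows with exponent $c_2\nu^2/2$.

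**Function values.** Suppose $\nu\ge1$. Let $\bar f$ be the value of $f_j(y)$ with $v_j$ replaced by $\bar v$. In steps 3 and 4, return the point of $\bar f+2\eta\mathbb Z$ nearest to $f_j(y)$, breaking ties upward. The error is at most $\eta$. Each answer restricts $v_j$ to a slab, so $\mathcal K$ remains convex.

By (F4), the answer $\bar f+2\eta k$ with $k\ne0$ has conditional probability at most $e^{-2c_2k^2\nu^2}$. The growth factor in Eq. (9) becomes

$$1+2\sum_{k\ge1}e^{-c_2k^2\nu^2}\le1+C_4e^{-c_2\nu^2},\qquad C_4\ge1.$$

Taking $n=\lfloor ma_0^2e^{c_2\nu^2}/(8C_4)\rfloor$ preserves the final bound in Eq. (10), and the rest of the proof is unchanged. □

### C.4 Proof of Proposition 1

Take $x_0=(0,-1)$ and $f(y)=y_{d+1}-2\varepsilon\langle v,\bar y\rangle$, where $v$ is a uniformly random unit vector in $\mathbb R^d$. This linear function satisfies Assumption 1 with a universal constant. Its gradient norm at $x_0$ is $2\varepsilon$, and its initial gap is $\sqrt{1+4\varepsilon^2}-1\le2\varepsilon^2$.

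Put $\tau=\max\{0,\langle v,\bar y\rangle/\|\bar y\|\}$, with $\tau=0$ if $\bar y=0$. Since $1+y_{d+1}\ge\|\bar y\|^2/2$,

$$f(x_0)-f(y)\le2\varepsilon\tau\|\bar y\|-\tfrac12\|\bar y\|^2\le2\varepsilon^2\tau^2.$$

Let the oracle favor the parent whenever this is permitted. The $N$ trials that the method would generate under constant rejection are independent of $v$. By (F3), each has $2\varepsilon^2\tau^2>\eta$ with probability at most $e^{-d\eta/(4\varepsilon^2)}$. If none does, all trials are rejected. A union bound and averaging over $v$ complete the proof. □
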